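# Planning via Weak State Abstraction: Finding One Merge Is as Hard as Solving the MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** State abstraction is meant to make a large Markov Decision Process (MDP) cheaper to solve. Abel, Hershkowitz and Littman bounded the loss of four kinds of approximate abstraction and suggested that, unlike exact abstractions, these could be found without solving the MDP. We show that in the worst case they cannot, whatever the criterion and however little compression is required. Any procedure that finds *one pair* of states that can be merged with small loss, with probability 0.51, in four-action MDPs can be turned into a planner for all MDPs. The overhead is polynomial in the horizon and in the logarithm of the number of states. We also construct MDPs that have exact abstractions of logarithmic size, yet in which finding one merge takes as many samples, up to logarithmic factors, as learning a near-optimal policy in an unstructured MDP.

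## 1 Introduction

An abstraction helps an agent only if it costs less to find than it saves. For state abstraction in MDPs, much is known about the savings. Abel, Hershkowitz and Littman [1] gave four criteria under which similar states can be aggregated with bounded loss of value. The first advantage they claim over exact abstraction is that the necessary knowledge should be obtainable without solving the MDP. Their experiments, however, solve each MDP before aggregating it. This paper asks how much of that step can be removed.

Known hardness results concern finding a very small abstraction or verifying a given one. They leave room for cheap procedures that compress only moderately. At the extreme, a procedure might merge just two states of its own choosing. Suitable pairs are plentiful: with four actions, any five states include two that share an optimal action. The procedure is also free to avoid the difficult parts of the MDP and look among terminal or duplicated states.

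We argue that even this task is as hard as planning. Let $H=1/(1-\gamma)$, so that values lie in $[0,H]$. Three results support the claim.

First, suppose a procedure finds one merge of loss at most $H^{0.99}$, with probability $0.51$, in every four-action MDP. Then polynomially many calls to it approximate the optimal value of any state of any MDP (Theorem 1). For MDPs described by circuits, an efficient procedure of this kind exists if and only if $\mathsf{PSPACE}=\mathsf{BPP}$.

Second, finding one merge of loss $\Delta$ can require $\widetilde\Omega(|\mathcal S||\mathcal A|H^3/\Delta^2)$ samples, which matches the cost of learning an entire $\Delta$-optimal policy. This holds even when all four criteria of [1], at tolerance zero, admit an abstraction with $O(\log|\mathcal S|)$ states (Theorem 2).

Third, the promise of such a small abstraction does not make the computation efficient either, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3).

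The obstacle to a reduction is that one merge reveals very little. Given $k$ candidate optimal policies with $|\mathcal A|^k<|\mathcal S|$, some pair of states is treated alike by each candidate. An answer therefore need not distinguish even two candidates. Our reduction uses merges only to keep a list of candidate value estimates short, and then uses the Bellman equation to force the survivors to agree.

Section 2 gives background, Section 3 discusses earlier work, and Section 4 fixes notation. Section 5 proves the reduction. Section 6 constructs two example domains, and Section 7 derives lower bounds from them.

## 2 MDPs and Simulators

An MDP is a tuple $M=\langle\mathcal S,\mathcal A,\mathcal T,\mathcal R,\gamma\rangle$ with finitely many states and actions and with rewards in $[0,1]$. We take $|\mathcal S|,|\mathcal A|\ge2$, number the states, and write them in binary. The *horizon* $H=1/(1-\gamma)$ is assumed to be an integer of at least $2$. Lemma 1 converts other discount factors to this form.

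Policies are maps $\pi:\mathcal S\to\mathcal A$, and $V^\pi,V^*,Q^*$ have their usual meanings. We mostly use the normalized values $v^\pi=V^\pi/H$, $v=V^*/H$ and $q=Q^*/H$. They lie in $[0,1]$, and $v,q$ are the unique solution of

$$
q(x,a)=\frac{\mathcal R(x,a)}H+\gamma\sum_{x'}\mathcal T(x,a,x')\,v(x'),\qquad v(x)=\max_a q(x,a).
$$

The symbols $\top$ and $\bot$ denote absorbing states with rewards $1$ and $0$, so $v(\top)=1$ and $v(\bot)=0$.

An algorithm receives $|\mathcal S|$, $|\mathcal A|$, $H$ and a *simulator*. On input $(x,a)$, the simulator returns $\mathcal R(x,a)$ and a fresh sample from $\mathcal T(x,a,\cdot)$. It may be a black box, in which case arithmetic on rewards has unit cost. It may instead be a circuit that the algorithm can inspect, with uniformly random integers among its inputs. For circuits, "polynomial time" means polynomial in the circuit size and $H$.

## 3 Related Work

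### 3.1 Approximate State Abstraction

Li, Walsh and Littman [12] classified exact abstractions. Abel, Hershkowitz and Littman [1] studied approximate abstractions based on optimal $Q$-values, on the model, and on Boltzmann and multinomial distributions over optimal $Q$-values. Hutter [10] showed that rounding $Q^*$ to a grid gives a near-optimal abstraction whose size is independent of $|\mathcal S|$. These results establish that good abstractions exist. Ours concern the cost of exhibiting one.

### 3.2 The Cost of Abstraction and Planning

Even-Dar and Mansour [7] proved that finding a smallest approximately equivalent MDP is NP-hard. Goldsmith and Sloan [8] proved that verifying a proposed partition of a factored MDP is $\mathsf{coNP}^{\mathsf{PP}}$-complete.

The closest statistical result is due to Modi, Jiang, Tewari and Singh [16, Proposition B.1]. Using a tree with one rewarding leaf, they show that learning remains hard when a list of candidate abstractions is known to contain a small bisimulation. In that tree almost every pair of leaves can be merged, so a single merge is easy to find. Our examples begin with similar trees and remove all such easy merges.

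Kearns, Mansour and Ng [11] plan from a simulator at a cost independent of $|\mathcal S|$ but exponential in the horizon. Our planner grows a polynomially small part of their look-ahead tree. Littman [14] showed that succinct planning with a polynomial horizon is PSPACE-complete. Azar, Munos and Kappen [4] and Li, Wei, Chi and Chen [13] established the rate $|\mathcal S||\mathcal A|H^3/\Delta^2$ for solving an MDP from samples.

### 3.3 Computing from Partial Information

Ogihara [17] and Beigel, Kummer and Stephan [5] studied algorithms that merely exclude one candidate answer. Sivakumar [21] showed that excluding one answer vector for logarithmically many SAT instances suffices to solve uniquely satisfiable formulas. The last step of Theorem 3 is in this tradition.

Hirahara [9] studied *selectors*, which settle disagreements between oracles, and showed that downward self-reducible languages have them. Lemma 5 adapts the idea of following a disagreement downward to real-valued estimates that change as the computation proceeds. We compare estimates with Brier's quadratic score [6], and we borrow the word "weak" from Schapire [19].

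## 4 Abstraction Notation

**Definition 1 ($\phi$, $\pi_{GA}$).** An abstraction is a map $\phi$ on $\mathcal S$. As in [1], averaging rewards and transitions within its classes gives an abstract MDP. An optimal abstract policy $\pi_A^*$ induces the ground policy $\pi_{GA}=\pi_A^*\circ\phi$.

**Definition 2 ($Q^*$ and model abstractions).** We say $\phi$ is a *$Q^*$ abstraction of tolerance $\varepsilon$* if aggregated states have $Q^*$-values within $\varepsilon$ for every action. It is *exact* if $\varepsilon=0$. We say $\phi$ is an *exact model abstraction* if, for every action, aggregated states have the same reward and the same distribution over next abstract states.

An exact model abstraction is an exact $Q^*$ abstraction [12], so it meets all four criteria of [1] at tolerance zero.

**Definition 3 ($\Delta$-merge).** Distinct states $s_1,s_2$ form a *$\Delta$-merge* if some policy $\pi$ satisfies

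$$
\pi(s_1)=\pi(s_2)\qquad\text{and}\qquad V^*(s_j)-V^\pi(s_j)\le\Delta\quad(j=1,2).
$$

The guarantees of [1] have the form $V^*(s)-V^{\pi_{GA}}(s)\le\Delta$ for all $s$. If an abstraction meets such a guarantee, for even one choice of averaging weights, then any two states it aggregates form a $\Delta$-merge. A pair can be read from a table of $\phi$, or found by evaluating $\phi$ on one more state than it has classes. Lower bounds for finding merges therefore apply regardless of the criterion.

**Definition 4 ($W$).** Fix an integer $B\ge2$ and rationals $\rho\in(1/B,1)$ and $\kappa\in(0,1]$. A *weak abstractor* is a randomized procedure $W$ that, given any MDP with $2B$ actions and more than $2B$ states, returns two distinct states. With probability at least $\rho$, they form an $H^{1-\kappa}$-merge.

For comparison, a uniformly random pair is a $0$-merge with probability at least $1/(2B)-1/|\mathcal S|$, and every pair is an $H$-merge. We write

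$$
\eta=\tfrac13(\rho-1/B).
$$

Implicit constants and polynomials may depend on $B$, $\rho$ and $\kappa$.

## 5 Weak State Abstraction

### 5.1 Main Result

> **Theorem 1.** Let $W$ be a weak abstractor. There is an algorithm that, given any MDP $M$, a state $s$ and $\varepsilon,\beta\in(0,1)$, returns $V^*(s)$ to within $\varepsilon$ with probability at least $1-\beta$. Counting each call to $W$ or to the simulator as one step, it runs in time
> $$\operatorname{poly}\big(\log|\mathcal S|,\ |\mathcal A|,\ H,\ 1/\varepsilon,\ \log(1/\beta)\big).$$
> Every MDP that it passes to $W$ has:
>
> (a) $O(|\mathcal S||\mathcal A|)$ states and a polynomial horizon;
>
> (b) a simulator that makes at most one call to that of $M$ and does polynomial additional work;
>
> (c) an exact $Q^*$ abstraction with $O(N|\mathcal A|+\log^2|\mathcal S|)$ states, whenever $M$ has one with $N$ states.

By (a) and (b), an abstractor costing $|\mathcal S|^{\zeta}\operatorname{poly}(H)$ yields a planner with the same exponent $\zeta$, up to logarithmic factors.

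Part (c) shows that the hardness does not come from a shortage of similar states. We may run the algorithm on polynomially many disjoint copies of $M$. It is therefore enough for $W$ to work on MDPs that have exact $Q^*$ abstractions with at most $|\mathcal S|^{0.01}$ states.

We prove the theorem through five lemmas. Lemmas 1 and 2 build an MDP in which every valid merge is informative. Lemmas 3 and 4 use merges to discard one of several value estimates. Lemma 5 turns this ability into a planner.

### 5.2 Slowing an MDP: $M^{[H']}$

The following standard uniformization device [18] lets us tolerate a large loss.

**Definition 5 ($M^{[H']}$).** For $H'\ge H$, let $\lambda=(H-1)/(H'-1)$. The MDP $M^{[H']}$ has horizon $H'$ and the states, actions and rewards of $M$. It makes the transition of $M$ with probability $\lambda$ and otherwise stays in place.

**Lemma 1.** *Every policy has the same normalized value in $M$ and $M^{[H']}$. Exact $Q^*$ abstractions and exact model abstractions of $M$ remain so in $M^{[H']}$.*

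**Proof of Lemma 1.** Let $r$ and $P$ be the reward vector and transition matrix of $\pi$. Its Bellman equation can be written as

$$
v^\pi=r+(H-1)(P-I)v^\pi .
$$

Slowing multiplies $P-I$ by $\lambda$ and replaces $H-1$ by $H'-1$, so the equation is unchanged. Hence $v$ is unchanged too. The same calculation for a single action shows that the new normalized action values are $v+(H/H')(q-v)$. States with equal action values therefore still have equal action values. Adding the same self-loop probability everywhere also preserves equality of transition probabilities into classes. ∎

### 5.3 Betting on an Unknown Index: $\widehat M$

We now give every state an extra decision, whose correct answer is one symbol of that state's label. The position of the relevant symbol is the same for all states, but it is unknown.

**Definition 6 ($u$).** Write the states of $M$ as distinct vectors $x\in\{0,1\}^n$, where $n=\lceil\log_2|\mathcal S|\rceil$. Given $U\in\mathbb Z_B^{m\times n}$, the *label* of $(x,c)\in\mathcal S\times\mathbb Z_B$ is

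$$
u(x,c)=Ux+(c,\dots,c)\in\mathbb Z_B^m .
$$

Call $U$ *good* if the labels of any two distinct elements agree in at most $(1/B+\eta)m$ positions. Call $m$ *sufficient* for $M$ if $2\eta^2m\ge\ln(3^nB/\eta)$.

**Claim 1.** *If $m$ is sufficient, a uniformly random $U$ is good with probability at least $1-\eta$.*

If $x=x'$ and $c\ne c'$, the labels agree nowhere. If $x\ne x'$, then $x-x'$ has an entry $\pm1$, so $U(x-x')$ is uniform on $\mathbb Z_B^m$. By Hoeffding's inequality, the labels agree too often with probability at most $e^{-2\eta^2m}$. A union bound over the at most $3^nB$ differences $(x-x',c-c')$ proves the claim.

**Definition 7 ($\widehat M$).** A *wager* in $M$, with *winner* $i^*$ and *margin* $\sigma\ge0$, is a list of pairs of states $(z_i^+,z_i^-)$, $i=1,\dots,m$, such that

$$
v(z_i^+)-v(z_i^-)=\sigma\,\mathbf 1[i=i^*].
$$

Given a wager and a matrix $U$, the *betting MDP* $\widehat M$ has states $\mathcal S\times\mathbb Z_B$, actions $\mathcal A\times\mathbb Z_B$ and horizon $2H$. Action $(a,b)$ in state $(x,c)$ earns $\mathcal R(x,a)$ and leads to $(x',c')$. Here $c'$ is uniform and independent of $x'$, which is drawn as follows, with $p=1/(2H-1)$.

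- With probability $1-p$, draw $x'$ from $\mathcal T(x,a,\cdot)$.
- With probability $p$, draw $i$ uniformly from $\{1,\dots,m\}$. Set $x'=z_i^+$ if $b=u_i(x,c)$, and $x'=z_i^-$ otherwise.

Simulating $\widehat M$ requires no knowledge of $i^*$ or $\sigma$.

**Lemma 2.** *Let $J=\frac1m\sum_i v(z_i^+)$ and $H'\ge2H$. The following hold for every $U$.*

*(i) The normalized optimal action values of $\widehat M$ are*

$$
\widehat q\big((x,c),(a,b)\big)=\frac{q(x,a)+J}{2}-\frac{\sigma}{4Hm}\,\mathbf 1[b\ne u_{i^*}(x,c)].\tag{1}
$$

*(ii) If $\Delta/H'<\sigma/(4Hm)$, then every $\Delta$-merge $s_1,s_2$ of $\widehat M^{[H']}$ has $u_{i^*}(s_1)=u_{i^*}(s_2)$.*

*(iii) Let $\phi$ be an exact model abstraction of $M$ with $\phi(z_i^+)=\phi(z_i^-)$ for all $i\ne i^*$. Then $(x,c)\mapsto(\phi(x),u_{i^*}(x,c))$ is an exact model abstraction of $\widehat M^{[H']}$.*

**Proof of Lemma 2.** (i) The discount factor $\widehat\gamma=1-1/(2H)$ satisfies $\widehat\gamma(1-p)=\gamma$ and $\widehat\gamma p=1/(2H)$. Let $w(x,c)=(v(x)+J)/2$, and let $\chi$ be the indicator in (1). The Bellman backup of $w$ under action $(a,b)$ is

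$$
\frac{\mathcal R(x,a)}{2H}+\frac\gamma2\Big(\sum_{x'}\mathcal T(x,a,x')v(x')+J\Big)+\frac1{2H}\Big(J-\frac{\sigma\chi}{2m}\Big).
$$

Since $\gamma+1/H=1$, this equals the right side of (1). Its maximum over $(a,b)$ is $w(x,c)$. Thus $w$ is the normalized optimal value function of $\widehat M$, and (1) follows.

(ii) Let $\pi$ witness the merge, with common action $(a,b)$. By Lemma 1, its normalized loss in $\widehat M$ at each $s_j$ is at most $\Delta/H'$. Its normalized value at $s_j$ is at most $\widehat q(s_j,(a,b))$. By (1), the loss would be at least $\sigma/(4Hm)$ if $b\ne u_{i^*}(s_j)$. Hence $u_{i^*}(s_1)=b=u_{i^*}(s_2)$.

(iii) In $\widehat M$, the reward and the law of $\phi(x')$ depend only on $\phi(x)$, on $a$, and on whether $b=u_{i^*}(x,c)$. Given $x'$, the symbol $u_{i^*}(x',c')$ is uniform because $c'$ is. The map is therefore an exact model abstraction of $\widehat M$, and Lemma 1 applies. ∎

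The bet is placed at every state, including the absorbing states and those used to settle the wager. The abstractor thus has no easy region from which to take its pair.

### 5.4 Excluding an Index

**Lemma 3.** *Suppose we are given a two-action MDP $M$, a wager of sufficient length $m$, and $\sigma_0,\beta\in(0,1)$. With $O(\log(2m/\beta))$ calls to $W$, we can compute an index $j$ such that, if $\sigma\ge\sigma_0$, then $j\ne i^*$ with probability at least $1-\beta$. Each call is on an MDP $\widehat M^{[H']}$ with*

$$
H'=\lceil 8Hm/\sigma_0\rceil^{\lceil1/\kappa\rceil}.
$$

**Proof of Lemma 3.** In one trial, draw $U$ uniformly and run $W$ on $\widehat M^{[H']}$, which has $2B$ actions. Let $X_i$ indicate that the labels of the returned pair agree at position $i$.

Suppose $\sigma\ge\sigma_0$. Then $(H')^{-\kappa}<\sigma/(4Hm)$, so Lemma 2(ii) gives $\mathbb E X_{i^*}\ge\rho$. On the other hand, whichever pair is returned, Claim 1 gives

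$$
\frac1m\sum_i\mathbb E X_i\le \frac1B+2\eta=\rho-\eta .
$$

Some index therefore has mean at most $\rho-\eta$.

Run $\lceil8\eta^{-2}\ln(2m/\beta)\rceil$ independent trials and return an index $j$ with the smallest empirical mean. By Hoeffding's inequality, all empirical means are within $\eta/4$ of their expectations with probability at least $1-\beta$. In that event $j\ne i^*$. ∎

### 5.5 Discarding a Value Estimate

**Definition 8 ($E$).** Let $x_1,\dots,x_t$ be states, possibly with repeats. A *guess* is a rational vector $y\in[0,1]^t$, and its *error* is

$$
E(y)=\sum_{k=1}^t\big(y_k-v(x_k)\big)^2 .
$$

We cannot compute $E(y)$, but we can build a state whose value is an affine function of it.

**Lemma 4.** *Let $M$ have two actions. There is a number $m=O(\log|\mathcal S|)$, with $m\ge2$, for which the following holds. Given states $x_1,\dots,x_t$, guesses $y^1,\dots,y^m$ and $\tau,\beta\in(0,1)$, we can use $W$ to find an index $j$ that, with probability at least $1-\beta$, satisfies*

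$$
\min_{i\ne j}E(y^i)\le\min_iE(y^i)+\tau .\tag{2}
$$

*The time is polynomial in $H$, $1/\tau$, $\log(1/\beta)$ and the length of the input.*

**Proof of Lemma 4.** Let $m=2^d\ge2$ be the least power of two that is sufficient for MDPs with $|\mathcal S|+3m^2$ states. Then $m=O(\log|\mathcal S|)$.

Add $\top$ and $\bot$ to $M$. For a guess $y$, define a distribution $\mu_y$ that places mass $y_k/t$ on $x_k$ for each $k$, mass $\sum_k(1-y_k^2)/(2t)$ on $\top$, and the remainder on $\bot$. The remainder is nonnegative because $1+2y_k-y_k^2\le2$. Expanding the squares in $E(y)$ gives

$$
\ell(y):=\mathbb E_{x\sim\mu_y}v(x)=\frac1{2t}\Big(t+\sum_kv(x_k)^2-E(y)\Big).\tag{3}
$$

Next add $m+1$ complete binary trees of depth $d$, numbered $0,\dots,m$, with zero rewards. At an internal node, the two actions select the two children. At the $j$th leaf of a tree, either action draws the next state from $\mu_{y^j}$. The one exception is that, for $i\ge1$, the $i$th leaf of tree $i$ leads to $\bot$. In total we have added at most $3m^2$ states, and the values of the original states are unchanged.

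Let $z_i^+$ be the root of tree $0$ and $z_i^-$ the root of tree $i$. Then

$$
v(z_i^+)=\gamma^{d+1}\max_j\ell(y^j),\qquad v(z_i^-)=\gamma^{d+1}\max_{j\ne i}\ell(y^j).
$$

By (3), these pairs form a wager whose winner $i^*$ is a guess of least error.

If another guess has error within $\tau$ of the least, every index satisfies (2). Otherwise, since $\gamma\ge1/2$, the margin is at least $\gamma^{d+1}\tau/(2t)\ge\tau/(4mt)$. Lemma 3 with $\sigma_0=\tau/(4mt)$ then returns $j\ne i^*$ with probability at least $1-\beta$, and such a $j$ satisfies (2). ∎

### 5.6 Planning from a Short List

**Lemma 5.** *Let $M$ have two actions. Given a state $s$ and $\delta,\beta\in(0,1)$, we can use $W$ to estimate $v(s)$ to within $\delta$, with probability at least $1-\beta$, in time polynomial in $\log|\mathcal S|$, $H$, $1/\delta$ and $\log(1/\beta)$.*

**Proof of Lemma 5.** We first describe the algorithm. We then show that its list always contains an accurate guess (Claim 2), and that all final guesses nearly agree at $s$ (Claim 3).

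Take $m$ from Lemma 4 and set, in order,

$$
\theta=\frac{\delta}{14H},\qquad L=\lceil H\ln(2/\delta)\rceil,\qquad K=\lceil\theta^{-2}\ln(4Lm^2/\beta)\rceil,
$$

$$
\bar t=1+LKm^2,\qquad g=\lceil\bar t/\theta\rceil,\qquad \tau=\frac{\theta^2}{2mg\bar t},\qquad\beta'=\frac{\beta}{2mg\bar t}.
$$

The algorithm maintains a sequence of states and a list of guesses for it. Initially the sequence is empty and the list contains only the empty vector.

To *append* a state, add it to the sequence and replace each guess by its $g+1$ extensions with last entry in $\{0,1/g,\dots,1\}$. Then, while the list has at least $m$ guesses, apply Lemma 4 with parameters $\tau,\beta'$ to any $m$ of them and discard the one it names.

First append $x_1=s$, and call the resulting list $\mathcal L_0$. Then perform the following for rounds $r=1,\dots,L$.

1. For each unordered pair of distinct guesses in $\mathcal L_{r-1}$, choose a position $k$ at which they differ most. For each action $a$, draw $K$ fresh samples from $\mathcal T(x_k,a,\cdot)$ and append them. Let $C_a$ be their positions, and record the *check*
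$$
\Big|\,y_k-\max_a\Big(\frac{\mathcal R(x_k,a)}H+\frac\gamma K\sum_{j\in C_a}y_j\Big)\Big|\le3\theta .\tag{4}
$$
2. Delete every current guess that fails a check recorded in this round. Call the remaining list $\mathcal L_r$.

Finally, output the first entry of any guess in $\mathcal L_L$, or $0$ if that list is empty.

Each round handles at most $m^2/2$ pairs. Hence at most $\bar t$ states are appended in all, and each append discards at most $mg$ guesses. The running time is therefore polynomial.

All uses of Lemma 4 succeed except with probability $mg\bar t\beta'=\beta/2$. There are at most $Lm^2$ batches of $K$ samples. Conditionally on the past, the average of $v$ over a batch misses its expectation by more than $\theta$ with probability at most $2e^{-2K\theta^2}$. These probabilities also sum to at most $\beta/2$. Assume from now on that none of these failures occurs.

**Claim 2.** *The list always contains a guess of error at most $\theta^2$.*

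The least error in the list starts at zero. An extension raises it by at most $1/(4g^2)$, and a discard raises it by at most $\tau$. These increases total at most

$$
\frac{\bar t}{4g^2}+mg\bar t\,\tau\le\theta^2 .
$$

It remains to show that a guess $y$ with $E(y)\le\theta^2$ passes every check, since then step 2 never raises the least error. Every entry of such a guess is within $\theta$ of the true value. The sampling error is also at most $\theta$, so the maximum in (4) is within $2\theta$ of $\max_aq(x_k,a)=v(x_k)$. As $|y_k-v(x_k)|\le\theta$, the check holds.

**Claim 3.** *Any $y,y'\in\mathcal L_L$ satisfy $|y_1-y_1'|\le6\theta H+\gamma^L$.*

Guesses are only ever extended or removed, so $y$ and $y'$ each have a prefix in every $\mathcal L_r$. Let $D_r$ be the maximum-norm distance between these two prefixes.

If $D_{r-1}>0$, round $r$ recorded a check at a position where the prefixes in $\mathcal L_{r-1}$ differ by exactly $D_{r-1}$. Both prefixes in $\mathcal L_r$ passed that check, and their maxima in (4) differ by at most $\gamma D_r$. Therefore

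$$
D_{r-1}\le6\theta+\gamma D_r .
$$

This inequality also holds when $D_{r-1}=0$. Iterating it, with $D_L\le1$ and $D_0=|y_1-y_1'|$, proves the claim.

By Claims 2 and 3, the output is within $\theta+6\theta H+\gamma^L\le\delta$ of $v(s)$. ∎

**Proof of Theorem 1.** We reduce to two actions by choosing an action one bit at a time, as in Majeed and Hutter [15]. Let $d=\lceil\log_2|\mathcal A|\rceil$, and duplicate actions so that $\mathcal A=\{0,1\}^d$.

Define an MDP $M_2$ of horizon $dH$. Its discount factor $\gamma_2$ satisfies $\gamma_2^d\ge\gamma\ge1/2$. Its states are $\bot$ and the pairs $(x,w)$, where $w$ is a bit string of length less than $d$. An action appends a bit to $w$, with zero reward unless this completes an action $a$ of $M$. In that case the reward is $\mathcal R(x,a)$. The next state is then $(x',\emptyset)$, with $x'\sim\mathcal T(x,a,\cdot)$, with probability $\gamma/\gamma_2^d$, and is $\bot$ otherwise.

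Unrolling $d$ steps gives

$$
V_2^*(x,\emptyset)=\max_a\Big(\gamma_2^{d-1}\mathcal R(x,a)+\gamma\sum_{x'}\mathcal T(x,a,x')V_2^*(x',\emptyset)\Big).
$$

Hence $V_2^*(x,\emptyset)=\gamma_2^{d-1}V^*(x)$. Applying Lemma 5 to $M_2$ with $\delta=\varepsilon/(2dH)$ yields the required estimate.

Each MDP passed to $W$ arises from $M_2$ by adding at most $3m^2$ states, forming the betting MDP, and slowing it. This gives (a) and (b).

For (c), the optimal action values of $M_2$ at $(x,w)$ depend only on $w$ and $Q^*(x,\cdot)$. After the added states are included, there are thus $O(N|\mathcal A|+m^2)$ distinct vectors of action values. By (1), betting multiplies this number by at most $B$. By Lemma 1, slowing does not increase it. Since $m=O(\log(|\mathcal S||\mathcal A|))$, part (c) follows. ∎

### 5.7 Consequences

A planner also estimates $Q^*(s,a)$, which is the value of a new state whose actions all copy $(s,a)$. The ability to find one merge therefore implies the ability to compress to a size independent of $|\mathcal S|$.

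**Corollary 1.** *Suppose a polynomial-time weak abstractor exists. Then for any MDP we can construct, with probability at least $1-\beta$, a $Q^*$ abstraction of tolerance $\varepsilon$ with at most $(3H/\varepsilon+1)^{|\mathcal A|}$ states. It can be evaluated in time polynomial in the simulator size and the parameters of Theorem 1.*

**Proof.** Estimate each $Q^*(s,a)$ on demand to within $\varepsilon/3$, with failure probability $\beta/(|\mathcal S||\mathcal A|)$. Draw one random string and reuse it for all estimates, so that they define a fixed function. By a union bound, they are all accurate with probability at least $1-\beta$. Clip them to $[0,H]$ and round down to multiples of $\varepsilon/3$, as in Hutter's grid [10]. States with the same rounded vector have $Q^*$-values within $\varepsilon$. ∎

**Corollary 2.** *For MDPs given by circuits, a polynomial-time weak abstractor exists if and only if $\mathsf{PSPACE}=\mathsf{BPP}$.*

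**Proof.** By Shamir's theorem [20], every language in $\mathsf{PSPACE}$ has a public-coin interactive proof with a polynomial-time verifier. Its best acceptance probability is at least $2/3$ on members and at most $1/3$ on nonmembers.

Suppose the proof exchanges $h$ bits. Form an MDP whose states are the partial transcripts, in which actions supply the prover's bits and chance supplies the verifier's. Complete transcripts are absorbing, with the verdict as their reward. With $H=2h$, the empty transcript has value $H\gamma^h\ge1$ times the best acceptance probability. Given an efficient $W$, Theorem 1 with $\varepsilon=\beta=1/10$ therefore decides the language in $\mathsf{BPP}$.

Conversely, $Q^*$ can be approximated to within $1/(2H)$ in polynomial space, by evaluating the Bellman recursion depth first to depth $O(H\log H)$. If $\mathsf{PSPACE}=\mathsf{BPP}$, this can be done in randomized polynomial time at $2B+1$ states, with overall success probability at least $\rho$. Two of these states share a greedy action, whose $Q^*$-value is within $1/H$ of optimal at both. Taking that action at these two states and acting optimally elsewhere loses at most $1\le H^{1-\kappa}$. ∎

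## 6 Example Domains

The MDPs in Theorem 1 need not have small *model* abstractions. We now give two domains that do, so that our lower bounds cover all four families of [1].

Both begin with a forest of $m+1$ complete binary trees of depth $h\ge1$, numbered $0,\dots,m$, together with $\top$ and $\bot$. We take the least $m$ that is sufficient for this state space, so $m=\Theta(h)$. The horizon is $H_0=2(h+1)$, whose discount factor satisfies $\gamma_0^{h+1}\ge1/2$.

All tree nodes have zero reward. At an internal node, action $a$ moves to child $a\bmod2$. At a leaf, each action leads to $\top$ or $\bot$. All leaves behave identically, except for at most one *special* leaf, which lies in a tree $i^*\ge1$. The wager takes $z_i^+$ to be the root of tree $i$ and $z_i^-$ to be the root of tree $0$.

### 6.1 Bandit Forest

There are $k\ge2$ actions. Every action at every leaf reaches $\top$ with probability $1/2$, except for one action at the special leaf, which does so with probability $1/2+\alpha$. The margin is $\sigma=\alpha\gamma_0^{h+1}\ge\alpha/2$.

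### 6.2 Formula Forest

There are two actions. We are given a formula $\psi$ on $h$ variables with exactly one satisfying assignment, and distinct strings $w_1,\dots,w_m$ of a common length at most $h$. Leaf $y\in\{0,1\}^h$ of tree $i\ge1$ leads to $\top$ if $y$ satisfies $\psi$ and begins with $w_i$. All other leaves lead to $\bot$. If the satisfying assignment begins with some $w_{i^*}$, the margin is at least $1/2$.

**Remark.** *In both domains, every slowed betting MDP $\widehat M^{[H]}$ has $|\mathcal S|=\Theta(h2^h)$ states and an exact model abstraction with at most $B(2h+4)\le2B\log_2|\mathcal S|$ states.*

To see this, classify tree nodes by their depth and by whether they lie on the path to the special leaf, and keep $\top$ and $\bot$ separate. This is an exact model abstraction of the forest with at most $2h+4$ classes. It aggregates all roots other than that of tree $i^*$, so Lemma 2(iii) applies.

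## 7 Lower Bounds

### 7.1 Samples

**Theorem 2.** *For each $\rho\in(1/2,1)$ there is $c>0$ with the following property. Let $h\ge1$, $k\ge2$, $H\ge4(h+1)$ and $0<\Delta\le cH/h^2$. There is a family of MDPs with $|\mathcal S|=\Theta(h2^h)$, $|\mathcal A|=2k$ and horizon $H$, each having an exact model abstraction with at most $4h+8$ states. Any algorithm that finds a $\Delta$-merge with probability at least $\rho$ in every member must, in the worst case, call the black-box simulator*

$$
\Omega\!\left(\frac{|\mathcal S||\mathcal A|H^3}{\Delta^2\log^5|\mathcal S|}\right)
$$

*times.*

**Proof of Theorem 2.** Take $B=2$ and fix a good matrix $U$, which exists by Claim 1. Set

$$
\alpha=16H_0m\Delta/H,
$$

which is at most $1/4$ for small enough $c$. The family consists of the MDPs $\widehat M^{[H]}$ built from Bandit Forest, one for each of the $F=m2^hk$ choices $\omega$ of special leaf and action. The Remark supplies their abstractions.

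We have $\sigma/(4H_0m)\ge2\Delta/H$. By Lemma 2(ii), the algorithm can succeed on instance $\omega$ only if the labels of its pair agree at that instance's winner $i^*$. Call this event $G_\omega$.

We use the change-of-measure argument of Auer et al. [3]. Suppose the algorithm makes at most $T$ calls. Let $\mathbb P_\omega$ be the law of its run on instance $\omega$. Let $\mathbb P_0$ be the law of its run on the same construction with $\alpha=0$, stopped after $T$ calls if necessary. Since $U$ is good and each tree $i\ge1$ contains equally many choices of $\omega$,

$$
\frac1F\sum_\omega\mathbb P_0(G_\omega)\le\frac12+\eta .
$$

Let $T_\omega$ count the calls whose underlying leaf and action are $\omega$. Only these calls have different laws in the two MDPs. For such a call, the two laws are mixtures that differ in a single component, whose weight is at most the slowing probability

$$
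\lambda=\frac{2H_0-1}{H-1}\le\frac{2H_0}H .
$$

By joint convexity, their relative entropy is at most $-\frac\lambda2\ln(1-4\alpha^2)\le4\lambda\alpha^2$. The chain rule then gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)\le4\lambda\alpha^2\,\mathbb E_0T_\omega .
$$

Since $\sum_\omega T_\omega\le T$, the inequalities of Pinsker and Jensen yield

$$
\frac12+3\eta=\rho\le\frac1F\sum_\omega\mathbb P_\omega(G_\omega)\le\frac12+\eta+\sqrt{\frac{2\lambda\alpha^2T}{F}} .
$$

Consequently

$$
T\ge\frac{2\eta^2F}{\lambda\alpha^2}\ge\frac{\eta^2FH^3}{256\,H_0^3m^2\Delta^2}.
$$

Finally, $F=\Theta(|\mathcal S||\mathcal A|)$, and both $H_0$ and $m$ are $O(\log|\mathcal S|)$. ∎

The bound is tight up to logarithmic factors. For any MDP and any $\Delta\in(0,H]$, Li et al. [13, Theorem 1] find, with probability at least $1-\beta$, a policy that is $\Delta$-optimal at every state, using

$$
O\!\left(\frac{|\mathcal S||\mathcal A|H^3}{\Delta^2}\log\frac{|\mathcal S||\mathcal A|H}{\Delta\beta}\right)
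$$

samples. Any two states on which this policy agrees form a $\Delta$-merge.

The threshold $1/2$ is also sharp for this family. Two states off the special path form a $0$-merge whenever their labels agree at $i^*$. A random pair therefore succeeds, using no samples, with probability tending to $1/2$.

### 7.2 Computation

**Theorem 3.** *Suppose a polynomial-time procedure meets Definition 4 on every circuit-described MDP that has an exact model abstraction with at most $2B\log_2|\mathcal S|$ states. Then $\mathsf{NP}=\mathsf{RP}$.*

**Proof of Theorem 3.** By Valiant and Vazirani [22], it suffices to give a randomized polynomial-time algorithm that finds, with probability at least $1/2$, the satisfying assignment $w$ of any formula that has exactly one.

Maintain a list of fewer than $m$ strings of equal length, one of which is a prefix of $w$. Start with the empty string. In each of $h$ rounds, extend every string by one bit in both ways. While at least $m$ strings remain, build Formula Forest from any $m$ of them. Apply Lemma 3 with $\sigma_0=1/2$ and $\beta=1/(2mh)$, and discard the string it names. By the Remark, every call satisfies the procedure's promise.

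If the true prefix is among the chosen strings, it is discarded with probability at most $\beta$. Otherwise it is not at risk. There are at most $mh$ discards, so $w$ is in the final list with probability at least $1/2$. Evaluating the formula on that list finds it. ∎

## 8 Conclusion

Relaxing exact aggregation to approximate aggregation can greatly shrink an abstract MDP, but in the worst case it does not avoid the cost of planning. A single near-optimal merge can be boosted to a planner and to a complete approximate $Q^*$ abstraction. Finding that merge remains statistically and computationally hard when an exact abstraction of logarithmic size is promised.

Several questions remain. First, our reduction needs four actions, to combine the original decision with the bet, and we do not know whether Theorem 1 holds for abstractors restricted to two or three. Second, with $2B$ actions, we leave open the success probabilities between the random baseline $1/(2B)$ and our threshold $1/B$. Third, we follow [1] in measuring loss at every state, and a guarantee from a single start state would require a different formulation, since rarely visited states can then be merged freely. Finally, our bounds do not rule out savings from side information, such as previously solved tasks [2]. It would be useful to know how much of it is needed to make abstraction cheaper than planning.
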